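# Recovering Abelian Groups from Small-Norm Solutions to Reasoning Tasks in Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-layer network can multiply in an Abelian group of order $d$ with $O(d)$ hidden nodes and weights of order one. We prove the converse. Let the task be an arbitrary Latin square of order $d$, with no algebraic structure assumed. Suppose that a quadratic or ReLU network, of any width, beats the trivial $L_2$ loss by a constant, and that its weight decay cost is within a constant factor of the Fourier solution for modular addition. Then a constant fraction of the task is, after relabelling, *exactly* addition in an Abelian group. Moreover, a family of tasks can be fitted to every accuracy at such a cost if and only if its members are, to every accuracy, unions of boundedly many Abelian tables. Both results follow from an inverse theorem for the tensor nuclear norm, which builds the group from the hidden nodes. The exactness is notable because the weaker hypothesis of partial associativity is known not to give a group.

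## 1 Introduction

It is hard to tell whether a large model reasons or memorizes, so much of the theory studies small operation tables. Some of these tables are learned readily and others are not (Power et al., 2022). For modular addition, trained networks use Fourier features, and such solutions can be written down explicitly (Gromov, 2023). Tian (2025) gave a systematic account for Abelian groups. Networks of all widths form a semi-ring, and composing partial solutions gives global solutions with $O(d)$ nodes and bounded weights, whereas perfect memorization uses $d^2$ nodes.

These constructions start from the group and its characters. They leave open how much of the phenomenon they explain. *Which tasks admit solutions this cheap?* There could be tables unrelated to any group that have equally economical circuits of an unknown kind.

In this work, we answer the question for all Latin squares, that is, all operations that are invertible in each argument. We show that (1) a constant improvement of the loss at bounded cost is possible exactly when a constant fraction of the table embeds in an Abelian group (Theorem 1), and (2) arbitrarily small loss at bounded cost is possible exactly when the table is close to a bounded union of such pieces (Theorem 2).

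As a result, composing Abelian Fourier circuits is a *complete* method at this scale. It reaches every task that any 2-layer quadratic or ReLU network can reach. The two activations reach the same tasks, and width beyond $O(d)$ adds none.

To our knowledge, this is the first result that recovers an exact group from a norm bound that is off by an arbitrary constant factor. Our results concern the existence of solutions, not the dynamics of training.

## 2 Related Works

**Networks on group tasks.** Besides the constructions above, Fourier and irreducible features have been derived from margin maximization (Morwani et al., 2023) and from gradient dynamics (Marchetti et al., 2026; He et al., 2026). All of these works assume that the task is a group.

**Which tables are easy.** Doshi et al. (2024) hypothesized from experiments that the learnable modular polynomials are disguised additions. Kam et al. (2026) proved a classification of this form for holomorphic activations with a fixed roots-of-unity encoding. Gu et al. (2026) showed that minimum-norm interpolators generalize on Abelian groups, while random Latin squares cannot be learned. Closest in spirit, Huh et al. (2025) showed that a Latin square attains the exact minimum of a sensitivity objective, in a matrix factorization model, if and only if it is a relabelled group. Their gap is proved at each fixed order. We treat ordinary networks and allow any constant factor, uniformly in $d$.

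**Inverse theorems.** The idempotent theorem of Green and Sanders (2008) describes sets of small Fourier norm in a *given* group. The inverse theorems surveyed by Minzer (2026) relate correlations to Abelian embeddings for powers of a *fixed* alphabet. The closest mathematical work is that of Gowers and Long (2020). They showed that a partially associative table has a dense part that agrees *approximately* with a metric group. Green (2020) proved that exact agreement can fail, for a net in $SO(3)$. Our Lemma 2 adapts the first step of Gowers and Long. The later steps use the hidden nodes to get past this obstruction.

## 3 Operation Tables and Weight Decay Cost

**Tables.** Let $X,Y,Z$ be disjoint sets of size $d$, and call the elements of $V=X\cup Y\cup Z$ *vertices*. A *table* is a set $S\subseteq X\times Y\times Z$ in which distinct triples share at most one vertex. We write $xy=z$ for $(x,y,z)\in S$. The *density* of $S$ is $|S|/d^2$, and a *Latin square* is a table of density one. The *link* $S_v$ is the set of triples containing $v$.

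**Notation.** Functions on a finite set have $L^p$ norms $\|\cdot\|_p$ for the uniform probability measure. For real tensors on $X\times Y\times Z$ we put
$$\langle F,F'\rangle=\frac1{d^2}\sum_{x,y,z}FF',\qquad \|F\|^2=\langle F,F\rangle,\qquad \|F\|_*=\min\sum_j\|a_j\|_2\|b_j\|_2\|c_j\|_2,$$
where the minimum is over decompositions $F=\sum_j a_j\otimes b_j\otimes c_j$. For a map $\phi$ from $V$ to an Abelian group, let $\partial\phi(x,y,z)=\phi(x)+\phi(y)+\phi(z)$. Implied constants never depend on $d$.

**Problem Setup.** For a Latin square $T$ we use the architecture and loss of Tian (2025), averaged over the table:
$$\mathbf o(x,y)=\sum_{j=1}^q\mathbf w_{cj}\,\sigma(\mathbf w_{aj}^\top\mathbf e_x+\mathbf w_{bj}^\top\mathbf e_y),\qquad \ell=\mathbb E_{x,y}\Big|P_1^\perp\Big(\frac{\mathbf o(x,y)}{2d}-\mathbf e_{xy}\Big)\Big|^2 .$$
Here $|\cdot|$ is the Euclidean norm, $P_1^\perp$ subtracts the mean, and $\sigma(s)$ is either $s^2$ or $\max(s,0)$. The zero network has loss $1-1/d$.

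**Definition 1 (Cost).** The *cost* of a network is $d^{-2}\sum_j(|\mathbf w_{aj}|^2+|\mathbf w_{bj}|^2+|\mathbf w_{cj}|^2)$.

This is the usual weight decay penalty. It is scaled so that Tian's Fourier solutions cost $\Theta(1)$, while the perfect memorization solution costs $\Theta(d^{2/3})$.

**Definition 2 (Abelian table).** An *Abelian table* is a set $\{t\in X\times Y\times Z:\partial\phi(t)=0\}$, where $\phi$ maps $V$ to a finite Abelian group and is injective on each of $X,Y,Z$.

Up to the sign of $\phi$ on $Z$, this is a relabelled part of an addition table. Abelian tables are closed under intersection, by taking the product group. They are also closed under intersection with a box $X'\times Y'\times Z'$: adjoin a new generator of order two for each vertex outside the box. The second construction only needs $\phi$ to be injective on $X',Y',Z'$.

## 4 Classifying Tasks with Small-Norm Solutions

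**Theorem 1 (Small norm forces an Abelian group).** For all $K,\delta>0$ there is $\alpha>0$ with the following property. If a network of any width and cost at most $K$ has loss $\ell\le1-\delta$ on a Latin square $T$, then $|T\cap A|\ge\alpha d^2$ for some Abelian table $A$.

Conversely, if $|T\cap A|\ge\alpha d^2$ for an Abelian table $A$, then some network of cost $O_\alpha(1)$ has $\ell\le1-\alpha^2/2$.

**Corollary 1 (Fixed weight decay).** Fix $\lambda>0$. If every Abelian table meets $T$ in $o(d^2)$ triples as $d\to\infty$, then the infimum of $\ell+\lambda\cdot\mathrm{cost}$ over networks of all widths is $1-o(1)$, the value of the zero network.

Indeed, an objective below $1$ forces the cost below $1/\lambda$. Next we describe the tasks that can be solved almost completely.

**Theorem 2 (Completeness of Abelian composition).** For a family of Latin squares, and for either activation, the following are equivalent.

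- (a) For every $\epsilon>0$ there is $K$ such that each member has a network of cost at most $K$ with $\ell\le\epsilon$.
- (b) For every $\epsilon>0$ there is $K$ such that each member has a network with at most $Kd$ hidden nodes, all weights in $[-1,1]$, and $\ell\le\epsilon$.
- (c) For every $\epsilon>0$ there is $n$ such that each member differs in at most $\epsilon d^2$ triples from a union of at most $n$ Abelian tables.

*Remarks.* A dihedral group satisfies (c) with four tables. So does a $2\times2$ block arrangement of four independently relabelled Abelian groups. Bounded cost is the lowest possible order: by Lemma 1 and Eqn. 2 below, $\ell\le1-\delta$ requires cost $\Omega(\delta)$ once $d\ge8/\delta$.

## 5 From Hidden Nodes to an Exact Group

We first remove the activation function.

**Lemma 1 (Networks and tensors).** Let $T$ be a Latin square and $0<\zeta<1$.

1. A network with cost at most $K$ and loss $\ell$ yields a tensor $F$ with $\|F-1_T\|^2\le\ell+\zeta$ and $\|F\|_*\le1/d+K+K^{3/2}\zeta^{-1/2}$.
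2. Let $F=\sum_i\lambda_i1_{A_i}$ with Abelian tables $A_i$ and $\sum_i|\lambda_i|\le K$, where $K\ge1$. Then some network with $O(K^2d/\zeta^2)$ nodes and weights in $[-1,1]$ has $\sqrt\ell\le\|F-1_T\|+\zeta$.

Theorems 1 and 2 then follow from a statement about partial tables.

**Theorem 3 (Inverse theorem for the nuclear norm).** Let $T$ be a table and $K\ge1$. If some tensor $F$ has $\|F\|\le K$, $\|F\|_*\le K$ and $\langle F,1_T\rangle\ge1/K$, then $|T\cap A|=\Omega_K(d^2)$ for some Abelian table $A$.

The proof has four steps.

**Isolating a coherent piece.** A *rectangle* of $S$ is a tuple $(x,x';y,y')$ whose four products are defined. Its *label* is $(xy,xy',x'y,x'y')$. A *cube* is an ordered pair of rectangles with the same label; Gowers and Long call it an octahedron. Repeated vertices are allowed throughout.

**Definition 3 (Tightness).** A table is *$L$-tight* if, for each $0<\epsilon<1$, some set of at most $L\epsilon^{-2}d^3$ labels accounts for all but $\epsilon d^4$ of its rectangles.

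Tightness passes to subtables. A table of density $\alpha$ has at least $\alpha^4d^4$ rectangles. If it is $L$-tight, Cauchy–Schwarz therefore gives $\Omega_{L,\alpha}(d^5)$ cubes.

**Lemma 2 (Tight piece).** Under the hypotheses of Theorem 3 there is an $L$-tight $S\subseteq T$ with $\langle F,1_S\rangle\ge\delta$, in which every nonempty link $S_y$, $y\in Y$, has at least $\delta d$ triples. Here $L$ and $\delta\in(0,1)$ depend only on $K$.

**Building representations.** The hidden nodes may be noisy mixtures of many frequencies. We extract approximate representations from them by spectral truncation, in the spirit of Gowers and Hatami (2017), but without a group to act.

**Definition 4 (Model).** An *$(R,B,\epsilon)$-model* of $S$ consists of a finite set $J$, unitaries $\rho_j(x)\in U(R)$, and vectors $b_j(y),c_j(z)$ in the unit ball of $\mathbb C^R$, for $j\in J$. With norms taken in $L^2(J;\mathbb C^R)$, we require for all $(x,y,z)\in S$ and all scalars $(\lambda_y)$ that
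$$\|\rho(x)b(y)-c(z)\|\le\epsilon,\qquad\|b(y)\|^2\ge\frac1B,\qquad\Big\|\sum_y\lambda_yb(y)\Big\|^2\le B\sum_y|\lambda_y|^2.\tag{1}$$

We call the last condition the *Bessel bound*. It keeps different inputs apart.

**Lemma 3 (Matrix models).** There are $R,B\ge1$, depending only on $K$, such that for every $\epsilon>0$ the table of Lemma 2 has a subtable of density $\Omega_{K,\epsilon}(1)$ with an $(R,B,\epsilon)$-model.

**Forcing commutativity.** The next step is an analogue of the fact that groups with many commuting pairs are nearly Abelian (Neumann, 1989). It is essential that $\epsilon$ does not depend on the density.

**Lemma 4 (Scalar models).** For all $R,B\ge1$ and $\epsilon'>0$ there is $\epsilon>0$ such that every table of density at least $\alpha$ with an $(R,B,\epsilon)$-model has a subtable of density $\Omega_{\alpha,R,B,\epsilon'}(1)$ with a $(1,8B^2R,\epsilon')$-model.

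**Making the characters exact.** Let $\mathbb T=\mathbb R/\mathbb Z$, let $|\theta|$ be the distance from $\theta$ to $0$, and let $e(\theta)=e^{2\pi\mathrm i\theta}$. The phases of a scalar model have small $\partial\phi$ on average. We make the error uniformly small by self-correction, following the idea of Blum et al. (1993).

**Lemma 5 (Self-correction).** Let $S$ have at least $\gamma d^5$ cubes. Then there are a subtable $S'$ of density $\Omega_\gamma(1)$, probability measures $M_t$ on $S$ for $t\in S'$ with atoms $O_\gamma(d^{-2})$, and probability measures $\nu_v$ on $S_v$ for the vertices $v$ of $S'$, with the following property. For every $\phi:V\to\mathbb T$ there is $\phi'$ such that, for all these $t$ and $v$,
$$|\partial\phi'(t)|\le112\int|\partial\phi|\,dM_t,\qquad|\phi'(v)-\phi(v)|\le2\int|\partial\phi|\,d\nu_v .$$

Rounding one approximate character to an exact one loses a constant fraction of the table, and an unbounded number of characters may be needed to separate $d$ inputs. We show that rounding boundedly many of them rounds all the others.

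**Lemma 6 (Simultaneous rounding).** Let $N=1000$ and let $S$ have at least $\gamma d^5$ cubes. There is a subtable $S'$ of density $\Omega_\gamma(1)$ such that every $\phi:V\to\mathbb T$ with $|\partial\phi|\le1/N$ on $S$ is uniformly within $24/N$ of some $\psi$ with $\partial\psi=0$ on $S'$.

The group of Theorem 3 is built from the values of these exact characters (Appendix F).

## 6 Conclusion and future work

We have classified the Latin squares that 2-layer networks can fit at the lowest order of weight decay cost. Abelian groups, which earlier constructions assume, turn out to be necessary.

**Quantitative bounds.** We did not track the constants, and Lemma 4 uses compactness. A polynomial dependence of $\alpha$ on $K$ would extend Theorem 1 to cost $d^{o(1)}$.

**Other losses and depths.** Our proof uses the $L_2$ loss and a single hidden layer. We do not know which tasks are cheapest for margin losses or for deeper networks.

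**Grokking.** A task may be learnable at a cost that grows with $d$. Our theorems therefore do not settle the empirical hypothesis of Doshi et al. (2024).

## Appendix A: Basic Facts

**Two estimates.** Let $S$ be a table and $\Pi$ an orthogonal projection acting on the variable $z$. Since each link is a matching with at most $d$ elements,
$$\|\Pi1_S\|^2=\frac1{d^2}\sum_S\Pi_{zz}\le\frac{\operatorname{rank}\Pi}d,\qquad\frac1{d^2}\sum_S|a(x)b(y)c(z)|\le\|a\|_1\|b\|_2\|c\|_2.\tag{2}$$
The roles of $a,b,c$ may be permuted.

**Cubes.** Equivalently, a cube is a family of triples $(t_\omega)_{\omega\in\{0,1\}^3}$ in which corners adjacent in direction $i$ share their $i$-th vertex. Hence every $\phi$ satisfies
$$\sum_\omega(-1)^{|\omega|}\partial\phi(t_\omega)=0.\tag{3}$$
Call $t=t_{000}$ the *origin*. For $v\in t$, let $t_v$ be its neighbour in the direction of $v$. The remaining four corners are *far*. Since two vertices determine a triple, we have three counts.

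- (C1) The origin and its three neighbours determine the cube. So at most $d^3$ cubes have a given origin, and at most $d^2$ have a given edge.
- (C2) At most $d$ cubes have two given non-adjacent corners. One further suitably chosen neighbour of the first corner determines the rest.
- (C3) At most $d^2$ cubes share a given vertex $v$ along a specified edge and have a given corner off that edge. This corner is non-adjacent to one end of the edge, that end has at most $d$ choices, and (C2) applies.

**Covering.** An operator of Hilbert–Schmidt norm at most $C$ maps the unit ball into a union of $O_{C,\eta}(1)$ sets of diameter $\eta$. Indeed, only $O(C^2/\eta^2)$ of its singular values exceed $\eta/4$.

**Lemma 7 (Regularity, after Frieze and Kannan, 1999).** Let $x\mapsto f_x$ map a finite set into the unit ball of a Hilbert space. For a subset $X'$ put $\operatorname{var}(X')=\sup_{\|w\|\le1}\operatorname{Var}_{x\in X'}\langle f_x,w\rangle$. There is a partition into $O_\eta(1)$ cells $[x]$ with $\mathbb E_x\operatorname{var}([x])\le\eta$. In particular, some cell of relative size $\Omega_\eta(1)$ has $\operatorname{var}\le2\eta$.

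*Proof.* If the bound fails, split each cell according to the value of $\langle f_x,w\rangle$ for its worst $w$, rounded to precision $\sqrt\eta/2$. This raises the average squared norm of the cell means by at least $\eta/2$, so it happens at most $2/\eta$ times. The last claim is Markov's inequality. ∎

## Appendix B: Networks and Tensors (Proof)

*Proof of Lemma 1.* Write $a_j,b_j,c_j$ for the weights of node $j$, viewed as functions, and $F_0(x,y,z)=\mathbf o(x,y)_z/2d$. Put $s_j=\|a_j\|_2^2+\|b_j\|_2^2+\|c_j\|_2^2$, so the cost is $d^{-1}\sum_js_j$.

(1) Let $P$ subtract the mean in each of the three variables. Then $P1_T=1_T-1/d$ and $\|PF_0-P1_T\|^2\le\ell$.

For ReLU we have
$$\sigma(a+b)-\sigma(a)-\sigma(b)=-\int_0^\infty\big(1_{a>s}1_{b\le-s}+1_{a\le-s}1_{b>s}\big)\,ds .$$
By AM–GM, the integral of the products of the $L^2$ norms of the factors is at most $(\|a\|_1+\|b\|_1)/2$. Since $P$ kills the terms $\sigma(a)$ and $\sigma(b)$, we get $\|PF_0\|_*\le K$. Take $F=PF_0+1/d$.

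For the quadratic activation, $PF_0=d^{-1}\sum_j\tilde a_j\otimes\tilde b_j\otimes\tilde c_j$, where tildes denote centred weights. At most $\zeta d$ nodes have $s_j>K/\zeta$. Let $\Pi$ project onto the span of their $\tilde c_j$, and take $F=(1-\Pi)PF_0+1/d$. By (2), $\|F-1_T\|^2\le\ell+\zeta$. The other nodes contribute at most $d^{-1}\sum s_j^{3/2}\le K^{3/2}\zeta^{-1/2}$ to $\|F\|_*$.

(2) Orthogonality of characters gives $1_A=\mathbb E_\chi\cos(\theta(x)+\theta(y)+\theta(z))$, where $\theta=\arg(\chi\circ\phi)$. For independent uniform angles $s,s'$,
$$\mathbb E\,\sigma\big(\cos(\theta_1+s)+\cos(\theta_2+s')\big)\cos(\theta_3-s-s')=\kappa\cos(\theta_1+\theta_2+\theta_3),$$
with $\kappa=\mathbb E\,\sigma(\cos s+\cos s')\cos s\cos s'$. We have $\kappa>0$, because for $p,r>0$ the expression $\sigma(p+r)+\sigma(-p-r)-\sigma(p-r)-\sigma(r-p)$ equals $8pr$ or $2\min(p,r)$.

Thus $F$ is the expectation of a single random node whose values are bounded by $4K/\kappa$. The mean of $q$ independent samples has expected squared error at most $16K^2d/(\kappa^2q)$. Take $q=\lceil16K^2d/(\kappa\zeta)^2\rceil$. The output weights are then at most $2dK/(\kappa q)\le1$ in size, and $\sqrt\ell\le\|F_0-1_T\|$. ∎

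*Proof of Theorem 1.* We may assume $\delta\le1$. Lemma 1(1) with $\zeta=\delta/2$ gives $\|F-1_T\|^2\le1-\delta/2$. So $\|F\|\le2$ and $\langle F,1_T\rangle\ge\delta/4$, and Theorem 3 applies. For the converse, $\|\alpha1_A-1_T\|^2\le1-\alpha^2$, and we use Lemma 1(2). ∎

*Proof of Theorem 2.* Clearly (b) implies (a). For (c)⇒(b), expand the union by inclusion–exclusion and apply Lemma 1(2) with $K=2^n$.

Assume (a) and fix $0<\epsilon<1$. Lemma 1(1) gives $F$ of bounded nuclear norm with $\|F-1_T\|^2\le\epsilon/4$. Every $S\subseteq T$ of density at least $\epsilon$ then has $\langle F,1_S\rangle\ge\epsilon/2$. By repeated use of Theorem 3, a union $U$ of a bounded number $n$ of Abelian tables covers all but $\epsilon d^2$ triples of $T$.

It remains to trim $U$. Write $|G|_U=d^{-2}\sum_U|G|$. Choose $F'$ of bounded nuclear norm $K'$ with $\|F'-1_T\|\le\epsilon/\sqrt n$, so that $|F'-1_T|_U\le\epsilon$. Write $F'=K'\,\mathbb E\,a\otimes b\otimes c$ with unit factors. Setting to zero all values of $a,b,c$ that exceed $Q$ in size costs at most $3nK'/Q$ in $|\cdot|_U$, by (2). Replacing the expectation by a mean of $m$ suitable samples costs at most $nK'Q^3/\sqrt m$. Finally, round the values of the sampled factors.

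This gives a tensor $F''$ with $|F''-1_T|_U\le2\epsilon$ that is constant on each of boundedly many boxes. Intersect $U$ with the boxes on which $F''>1/2$. The result is a bounded union of Abelian tables within $5\epsilon d^2$ triples of $T$. ∎

## Appendix C: The Tight Piece (Proof)

Given a table $S$ and $w:Z\to\mathbb R$, let $G_w:L^2(X)\to L^2(Y)$ have kernel $w(xy)$, taken as zero where $xy$ is undefined. Let $k_w=G_wG_w^*$, with kernel $k_w(y,y')=\mathbb E_xw(xy)w(xy')$. If $\|w\|_2\le1$, then $|k_w|\le1$ and $\|G_w\|_{HS}\le1$. By (2), $\|G_w\|_{op}\le\|w\|_1$.

**Lemma 8.** Let $\|F\|,\|F\|_*\le K$ and $\langle F,1_S\rangle\ge\delta$, and put $\theta=\delta/2K$. There are $m\ge\theta^2d$ orthonormal functions $w_j$ whose operators $k_j=k_{w_j}$ satisfy $\|k_j\|_{op}\ge\theta^2$ and $\sum_jk_j\preceq I$. Also, $S$ has at least $\theta^{10}d^5$ cubes.

*Proof.* Suppose fewer than $\theta^2d$ functions have been chosen, and let $\Pi$ project onto their span. By (2), $\langle(1-\Pi)F,1_S\rangle\ge\delta-K\theta=\delta/2$. Applying $1-\Pi$ to an optimal decomposition of $F$ gives unit vectors $a,b,w$ with $\Pi w=0$ and $\langle G_wa,b\rangle\ge\theta$. We add $w$ to the list.

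The sum of $k_w$ over a full orthonormal basis is multiplication by $|S_y|/d$. Hence $\sum_jk_j\preceq I$.

Finally, let $Mf(y,y')=\mathbb E_xf(xy,xy')$, so that $M(w_j\otimes w_j)=k_j$. The entries of the matrix $M^*M$ are $d^{-2}$ times the numbers of rectangles with each label. So the number of cubes is $d^4\operatorname{tr}(M^*M)^2\ge d^4\sum_j\|k_j\|_{HS}^4\ge\theta^{10}d^5$. ∎

*Proof of Lemma 2.* We first show that a table with at least $2\gamma d^5$ cubes has a $16\gamma^{-6}$-tight subtable of density at least $\gamma/2$. This is a variant of the dependent random selection in Gowers and Long (2020, Section 2).

Call a label *popular* if at least $\gamma d$ rectangles carry it. Any three entries of a label occur together in at most $d$ rectangles. Hence they have at most $1/\gamma$ popular completions, and at least $\gamma d^4$ rectangles have popular labels.

For uniform $u=(x_0,y_0)$, let $S^u$ consist of the triples $(x,y,xy)$ such that $(x_0,x;y_0,y)$ is a rectangle with a popular label. Then $\mathbb E|S^u|\ge\gamma d^2$. For a rectangle $r=(x_1,x_2;y_1,y_2)$, let $p(r)$ be the probability that it lies in $S^u$.

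Suppose $r$ lies in $S^u$, and put $z_{ij}=x_iy_j$. The four labels $(z_{00},z_{0j},z_{i0},z_{ij})$ with $i,j\in\{1,2\}$ are popular. Given $z_{00},z_{01},z_{11},z_{12},z_{21}$, there are successively at most $1/\gamma$ choices for each of $z_{10},z_{20},z_{02},z_{22}$. For fixed $r$, the map $u\mapsto(z_{00},z_{01})$ is injective. So the rectangles with $p(r)\ge4^{-i}$ carry at most $4^i\gamma^{-4}d^3$ labels.

Let $N_i$ count the rectangles of $S^u$ with $p(r)<4^{-i}$. Then $\mathbb E\sum_{i\ge1}2^iN_i\le d^4$, so some $u$ satisfies
$$|S^u|/d^2-\tfrac\gamma2\textstyle\sum_i2^iN_i/d^4\ge\gamma/2 .$$
For this $u$ the density is at least $\gamma/2$, and $N_i\le2^{1-i}d^4/\gamma$. Taking $2^i$ between $2/(\gamma\epsilon)$ and $4/(\gamma\epsilon)$ proves tightness.

Now remove tight pieces from $T$ for as long as the remainder has inner product at least $1/2K$ with $F$. Lemma 8 allows this, with pieces of density $\Omega_K(1)$. There are $O_K(1)$ pieces, so one has inner product $\delta_0=\Omega_K(1)$ with $F$. Deleting its links $S_y$ of size below $(\delta_0/2K)^2d$ changes the inner product by at most $\delta_0/2$. ∎

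## Appendix D: Matrix Models (Proof)

In a group, $k_w(y,y')$ is a function of $(xy,xy')$. In a tight table this remains nearly true once boundedly many colours are added, and the colours do not depend on $w$.

**Lemma 9 (Invariance).** Let $S$ be $L$-tight and $\eta>0$. There is a partition $\mathcal P$ of $X\times Z$ into $O_{L,\eta}(1)$ cells $[x,z]$ with the following property. To each triple $t=(x,y,z)$ attach $\tilde z=(z,[x,z])\in\tilde Z:=Z\times\mathcal P$. For every $w$ with $\|w\|_2\le1$ there is a symmetric $h:\tilde Z^2\to[-1,1]$ with
$$d^{-3}\sum_x\sum_{t,t'\in S_x}|k_w(y,y')-h(\tilde z,\tilde z')|^2\le\eta .$$

*Proof.* Let $f(x,z,z')=k_w(y,y')$ when $xy=z$ and $xy'=z'$, and let $f=0$ if there are no such $y,y'$. Let $h$ be the conditional expectation of $f$ given $z,z',[x,z],[x,z']$, and put $g=f-h$. We must make $\|g\|_2$ small.

Replacing $w$ by $w1_{|w|\le Q}$ changes $G_w$ by at most $1/Q$ in operator norm. It therefore changes $k_w$, $f$ and $g$ by at most $2/Q$ in $L^2$. So we may assume $|w|\le Q$, with $Q$ depending only on $\eta$.

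We have
$$\|g\|_2^2=\mathbb E\,gf=d^{-4}\sum_{(x,x';y,y')}g(x,xy,xy')\,w(x'y)\,w(x'y'),$$
summed over rectangles, and $|g|\le2$. Tightness and Cauchy–Schwarz over the labels give
$$\|g\|_2^2\le Q^2\big(2\epsilon+\epsilon^{-1}\sqrt{LI}\big),\qquad I=\mathbb E_{x,\hat x,z,z'}\,g(x,z,z')\,g(\hat x,z,z')\,p(x,\hat x,z,z').$$
Here $d\cdot p$ counts the cubes whose two rectangles have first inputs $x,\hat x$ and a label starting with $z,z'$.

Explicitly, $p=\langle\beta(x,\hat x,z),\beta(x,\hat x,z')\rangle$. The vector $\beta(x,\hat x,z)\in\mathbb R^{X\times X}$ is $d^{-1/2}$ times the indicator of $\{(x',\hat x'):x'y=\hat x'\hat y\}$, where $xy=\hat x\hat y=z$. It is zero if there are no such $y,\hat y$, and it always has length at most one.

We now sample columns, as in Frieze et al. (2004). There are $\hat x_1,\dots,\hat x_n$ whose empirical mean approximates $\mathbb E_{\hat x}\,p(x_1,\hat x,z,z')p(x_2,\hat x,z,z')$ to within $n^{-1/2}$ in $L^1(x_1,x_2,z,z')$. Writing $p_i=p(x,\hat x_i,z,z')$, we get
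$$I^2\le4\,\mathbb E_{\hat x,z,z'}(\mathbb E_xgp)^2\le16n^{-1/2}+\frac4n\sum_i\mathbb E_{z,z'}(\mathbb E_xgp_i)^2 .$$

For each $i$, colour $(x,z)$ by the length of $\beta(x,\hat x_i,z)$, rounded to precision $1/n$, and by its signs against $n$ Gaussian vectors. The expected fraction of differing signs is the angle between two vectors divided by $\pi$ (Goemans and Williamson, 1995). So for a suitable draw, $p_i$ is within $O(n^{-1/2})$ in $L^2$ of a function $p_i'$ of the colours of $(x,z)$ and $(x,z')$.

Let $\mathcal P$ be the common refinement of these colourings. Then $\mathbb E_xgp_i'=0$, so $I^2=O(n^{-1/2})$. Choose $\epsilon$ small and then $n$ large. No choice depended on $w$. ∎

*Proof of Lemma 3.* Apply Lemma 8 to the table $S$ of Lemma 2, and let $J=\{1,\dots,m\}$. Put $\lambda=\delta\theta^2/4$, $R=\lfloor\lambda^{-2}\rfloor$ and $B=\lambda^{-2}$. Fix a continuous $\vartheta:[-1,1]\to[0,1]$ that equals $0$ on $[-1,\lambda]$ and $1$ on $[2\lambda,1]$.

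For a symmetric kernel with $|k|\le1$ and a measure $\mu$ of mass at most one, let $k^\mu$ be the integral operator on $L^2(\mu)$. Define
$$\Phi[k,\mu](y,y')=\langle\vartheta(k^\mu)k(\cdot,y),k(\cdot,y')\rangle_{L^2(\mu)} .$$
This kernel is positive semidefinite with diagonal at most one. Its rank is at most $R$, since $\|k^\mu\|_{HS}\le1$.

Take $\mathcal P$ and $h_j$ from Lemma 9 with parameter $\eta$. Let $\mu_x$ give mass $1/d$ to each $y$ for which $xy$ is defined, and let $\nu_x$ be its image on $\tilde Z$. Apply Lemma 7 with parameter $\eta'$ to the Euclidean vectors $\sqrt{d/2}\,(\mu_x,\nu_x)$. Let $\bar\mu_x,\bar\nu_x$ be the averages over the cell $[x]$. For each fixed test function with $|u|\le1$,
$$\mathbb E_x\Big|\int u\,d(\mu_x-\bar\mu_x)\Big|\le\sqrt{2\eta'},\qquad\mathbb E_x\Big|\int u\,d(\nu_x-\bar\nu_x)\Big|\le\sqrt{2|\mathcal P|\eta'}.\tag{4}$$

**The two kernels agree.** For any $\epsilon_1>0$, choosing $\eta$ and then $\eta'$ small gives, for every $j$,
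$$\mathbb E_x\iint\big|\Phi[k_j,\bar\mu_x](y,y')-\Phi[h_j,\bar\nu_x](\tilde z,\tilde z')\big|\,d\mu_x(y)\,d\mu_x(y')\le\epsilon_1.\tag{5}$$
To see this, replace $\vartheta$ by a polynomial within $\epsilon_1/4$. This changes each $\Phi$ by at most $\epsilon_1/4$ everywhere. It remains to compare the iterated kernels $\int k(y,y_1)\cdots k(y_n,y')\,d\mu^{\otimes n}$ for bounded $n\ge1$.

Switch $\bar\mu_x$ to $\mu_x$ in one variable $y_i$ at a time. Apply (4) to $u=k(y_{i-1},\cdot)k(\cdot,y_{i+1})$, and bound the measures of all other variables by $1/d$ times counting measure. Do the same for $\bar\nu_x$. The total error is $O_{n,|\mathcal P|}(\sqrt{\eta'})$. Then replace $k_j$ by $h_j$ one factor at a time, with error at most $(n+1)\sqrt\eta$. This proves (5).

**Unitaries.** For each cell $[x]$, write the two kernels in (5) as Gram matrices of vectors $b_j(y)$ and $c_j(\tilde z)$ in the unit ball of $\mathbb C^R$. For given $x$ and $j$, these vectors define operators $U,W:L^2(\mu_x)\to\mathbb C^R$. The polar decomposition and the inequality of Powers and Størmer (1970) give
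$$\min_{\rho\in U(R)}\|\rho U-W\|_{HS}^2\le\big\||U|-|W|\big\|_{HS}^2\le\|U^*U-W^*W\|_{\mathrm{tr}}\le\sqrt{2R}\,\|U^*U-W^*W\|_{HS}.$$
Let $\rho_j(x)$ be a minimizer. By (5), $d^{-2}\sum_S\|\rho(x)b(y)-c(\tilde z)\|^2\le2\sqrt{R\epsilon_1}$.

**Bessel bound.** The measure $\bar\mu_x$ is dominated by the uniform one. So $\Phi[k_j,\bar\mu_x]\preceq k_j^2\preceq k_j$ on $L^2(Y)$. Since $\sum_jk_j\preceq I$, the Bessel bound holds with constant $d/m\le B$.

**The vectors are not small.** The map $\mu\mapsto\|k_j^\mu\|_{op}$ is convex and monotone, because $k_j\succeq0$. The measure $\mathbb E_x\bar\mu_x$ is at least $\delta$ times uniform on the support of $k_j$. Hence $\mathbb E_x\|k_j^{\bar\mu_x}\|_{op}\ge4\lambda$, and
$$d^{-2}\sum_S|b_j(y)|^2=\mathbb E_x\operatorname{tr}\big[(k_j^{\bar\mu_x})^2\vartheta(k_j^{\bar\mu_x})\big]\ge\mathbb E_x\|k_j^{\bar\mu_x}\|_{op}^2-4\lambda^2\ge12\lambda^2 .$$

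So at least $6\lambda^2d^2$ triples have $\|b(y)\|^2\ge6\lambda^2$. For small $\epsilon_1$, at most $\lambda^2d^2$ triples have error above $\epsilon$. Among the remaining triples, keep those with the most common pair of cells $([x],[x,z])$. On them $b$ depends only on $y$ and $c$ only on $z$, so we have a model. ∎

## Appendix E: Commutativity (Proof)

*Proof of Lemma 4.* We choose small parameters in the order $\epsilon'',\tau,\epsilon,\eta$. Only $\eta$ depends on $\alpha$.

Keep the $x$ with $|S_x|\ge\alpha d/2$. To each attach the indicators of its neighbours in $L^2(Y)$ and $L^2(Z)$. Also attach all monomials of degree at most four in the entries of $\rho_j(x)$ and their conjugates, as elements of $L^2(J)$. After rescaling by a constant depending on $R$, Lemma 7 gives a set $X'$ of size $\Omega_{\alpha,\eta}(d)$ with $\operatorname{var}(X')\le\eta$. Restrict $S$ to $X'$.

For independent uniform $x,x',x_1,x_2\in X'$, put $g=\rho(x_1)\rho(x_2)^*$ and
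$$D_y=\big\|\big(\rho(x)^*g\rho(x)-\rho(x')^*g\rho(x')\big)b(y)\big\|^2 .$$
In each of the four variables, $D_y$ is a linear functional of norm $O_R(1)$ of the attached vector. The Efron–Stein inequality gives $\operatorname{Var}D_y=O_R(\eta)$ for every $y$.

**Claim.** The set $Y_0=\{y:\mathbb ED_y>4\tau\}$ carries at most a $\tau$ fraction of $S$.

Suppose not, and let $S_0$ be the part it carries. Then $|S_0|\ge\alpha_0|X'|d$ with $\alpha_0=\tau\alpha/2$. Also $\|b(y)\|^2>\tau$ on $Y_0$. A *cycle* is a sequence of triples of $S_0$ of the form
$$(x,y,z),\quad(x_2,y_1,z),\quad(x_1,y_1,z'),\quad(x,y',z').$$
Two applications of Cauchy–Schwarz give at least $\alpha_0^4|X'|^3d$ cycles. A cycle is determined by $x$ and $\omega=(y,x_1,x_2)$. It satisfies $\|b(y')-\xi\|\le4\epsilon$, where $\xi=\rho(x)^*g\rho(x)b(y)$.

Choose a cycle uniformly, and let $p_j$ be the probability that $|b_j(y)|^2\ge\tau/2$. Then $\mathbb E_jp_j\ge\tau/2$. Partition $U(R)$ into $n=O_R(1)$ sets of diameter at most $1/2$. Given $(x,y_1)$, the vertices $z,z'$ are independent and identically distributed. So by Cauchy–Schwarz, the event
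$$|b_j(y)|^2\ge\tau/2,\qquad\|g_j-I\|_{op}\le1/2$$
has probability at least $p_j^2/n$. This event depends only on $\omega$, and on it $|\xi_j-b_j(y)|\le|b_j(y)|/2$ for every $x$. Therefore $\mathbb E\|\mathbb E[\xi\mid\omega]\|^2\ge\tau^3/32n$.

For $\epsilon$ small in terms of $\tau$ and $n$, it follows that $\mathbb E\|\mathbb E[b(y')\mid\omega]\|^2\ge\tau^3/128n$. The Bessel bound then gives
$$\mathbb E\sum_{y'}\Pr(y'\mid\omega)^2\ge\kappa:=\frac{\tau^3}{128nB}.$$
Put $\kappa'=\kappa\alpha_0^4/2$. The $\omega$ that lie in fewer than $\kappa'|X'|$ cycles have total probability at most $\kappa/2$. So at least $\kappa'^2|X'|^4d$ ordered pairs of cycles share both $\omega$ and $y'$.

Each such pair gives a tuple $(y,x,x',x_1,x_2)$ with $D_y\le64\epsilon^2\le\tau$. Hence some $y\in Y_0$ has $\Pr(D_y\le\tau)\ge\kappa'^2$, and so $\operatorname{Var}D_y\ge9\tau^2\kappa'^2$. This is false for small $\eta$, which proves the claim.

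**Diagonalization.** Let $C_j=\mathbb E_S\,b_j(y)b_j(y)^*$ and $C_j'=\mathbb E_S\,c_j(z)c_j(z)^*$. Since $\operatorname{var}(X')\le\eta$, the corresponding averages over a single link $S_x$ differ from these by $O_{R,\alpha}(\sqrt\eta)$ on average. For the same reason, the $x$-marginal of $S$ is within $O_{R,\alpha}(\sqrt\eta)$ of uniform on $X'$. Define
$$\Delta_j=\mathbb E\|\rho_j(x)C_j\rho_j(x)^*-C_j'\|_{HS}+\mathbb E\big\|\big(\rho_j(x)^*g_j\rho_j(x)-\rho_j(x')^*g_j\rho_j(x')\big)C_j^{1/2}\big\|_{HS}^2 .$$
By (1), the first term has mean at most $2\epsilon+O_{R,\alpha}(\sqrt\eta)\le\tau$ over $j$. By the claim, the second has mean at most $8\tau$. Also $\mathbb E_j\operatorname{tr}C_j\ge1/B$. So a set $J'$ of measure at least $1/4B$ satisfies $\operatorname{tr}C_j\ge1/2B$ and $\Delta_j\le36B\tau$.

If $\tau$ is small in terms of $R,B,\epsilon''$, then for $j\in J'$ there are unit vectors $u_j,u_j'$ and unit scalars $a_j(x)$ with
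$$\langle C_ju_j,u_j\rangle\ge\frac1{4BR},\qquad\mathbb E_x\big|\rho_j(x)^*u_j'-\overline{a_j(x)}u_j\big|^2\le\epsilon''.\tag{6}$$
Otherwise, take counterexamples with $\tau\to0$, and pass to a limit of $C$, $C'$ and the law of $\rho$ on the compact group $U(R)$. In the limit $\Delta=0$. Every $\rho$ in the support then maps the top eigenspace of $C$, whose eigenvalue is at least $1/2BR$, onto that of $C'$. On the latter space, all the operators $\rho'\rho^*$ commute. Let $u'$ be a common eigenvector, and let $u=\rho_0^*u'$ for a fixed $\rho_0$ in the support. Then $\rho u\in\mathbb Cu'$ throughout the support. So $u,u'$ satisfy (6) far along the sequence, a contradiction.

For $j\in J'$ take the scalars $a_j(x)$, $b_j'(y)=\langle b_j(y),u_j\rangle$ and $c_j'(z)=\langle c_j(z),u_j'\rangle$. In $L^2(J')$ the Bessel constant is at most $4B^2$, and
$$\mathbb E_S\|ab'-c'\|^2\le8B\epsilon^2+2\epsilon''+O_{R,\alpha}(\sqrt\eta),\qquad\mathbb E_S\|b'\|^2\ge\frac1{4BR}.$$
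For small parameters, at least a $1/16BR$ fraction of the triples have both $\|b'\|^2\ge1/8BR$ and error at most $\epsilon'$. They form the required subtable. ∎

## Appendix F: Exact Characters (Proof)

*Proof of Lemma 5.* We use the lemma on paths of length three (Tao and Vu, 2006, Corollary 6.20). A bipartite graph with sides of size at most $d$ and at least $\gamma d^2/10$ edges has subsets $A,A'$ of its two sides, of size $\Omega_\gamma(d)$, such that each pair in $A\times A'$ is joined by $\Omega_\gamma(d^2)$ walks of length three.

Call $(s,s')\in S_v^2$ *heavy* if at least $\gamma d^2/10$ cubes have $(t,t_v)=(s,s')$. This relation is symmetric. Initially all triples of $S_v$ are unused. While at least $\gamma d^2/10$ heavy pairs have an unused first entry, apply the path lemma to these pairs and mark $A$ as used. This produces $O_\gamma(1)$ pairs $(A,A')$ for each $v$. At most $3d\cdot\gamma d^4/5$ cubes have some $t_v$ that is unused in $S_v$.

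For each $v$, select one of its pairs $(A_v,A_v')$ at random. For some selection, $\Omega_\gamma(d^5)$ cubes are *good*, meaning that $t_v\in A_v$ for all three $v\in t$. Let $S'$ consist of the origins of $\Omega_\gamma(d^3)$ good cubes, with the constant chosen so that $S'$ has density $\Omega_\gamma(1)$. Let $\nu_v$ be uniform on $A_v'$.

Given $t\in S'$, make the following uniform choices:

- a good cube with origin $t$;
- for each $v\in t$, an element $s_v\in A_v'$ and a walk of three heavy pairs from $t_v$ to $s_v$;
- for each of these nine pairs, a cube having it as the edge at its origin in the direction of $v$.

Let $M_t$ be the weighted average of the laws of the four far corners of the first cube, with weight one each, and of the $54$ off-edge corners of the other nine cubes, with weight two each. The total weight is $112$.

The far corners have atoms $O_\gamma(d^{-2})$ by (C2). By (C1), $t_v$ has atoms $O_\gamma(1/d)$. So each walk has probability $O_\gamma(d^{-4})$, each of its pairs $O_\gamma(d^{-2})$, and each attached cube $O_\gamma(d^{-4})$. By (C3), the off-edge corners have atoms $O_\gamma(d^{-2})$.

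Given $\phi$, let $m_v\in\mathbb T$ minimize $\int|\partial\phi-m|\,d\nu_v$, and put $\phi'(v)=\phi(v)-m_v$. By the triangle inequality, $|m_v-m|\le2\int|\partial\phi-m|\,d\nu_v$ for every $m$. Taking $m=0$ gives the second bound of the lemma.

For the first bound, take $m=\partial\phi(t_v)$. By (3), $|\partial\phi(s_v)-\partial\phi(t_v)|$ is at most the sum of $|\partial\phi|$ over $18$ off-edge corners. Also by (3), $|\partial\phi(t)-\sum_v\partial\phi(t_v)|$ is at most the sum over the four far corners. Adding these bounds and taking expectations finishes the proof. ∎

*Proof of Lemma 6.*

**Cleaning.** Let $\gamma'=\gamma/40$. Start with the set $\mathcal Q$ of all cubes, and regard each link as a single *block*. Repeat the following operations while possible, always deleting a cube together with its reflections.

- If a triple is the origin of fewer than $\gamma'd^3$ cubes of $\mathcal Q$, delete it and those cubes.
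- If a block of $S_v$ splits into nonempty parts $A,A'$ such that fewer than $\gamma'd^2|A||A'|$ cubes of $\mathcal Q$ have $t\in A$ and $t_v\in A'$, split it and delete those cubes.

Each pair in a link is separated at most once, so at most $(8+12)\gamma'd^5=\gamma d^5/2$ cubes are deleted. The remaining table $S_1$ has density at least $\gamma/2$. Every edge of a remaining cube lies within a block, and by (C1) every nonempty block has at least $\gamma'd$ elements. From now on we treat the blocks as the vertices. Each original vertex has at most $1/\gamma'$ copies.

**Cocycles.** Call $f:S_1\to\mathbb R$ a *cocycle* if its alternating sum vanishes on every cube of $\mathcal Q$. For each real function $u$ on blocks, $\partial u$ is a cocycle. Let $\bar f$ assign to each block the mean of $f$ on it, and put $\mathcal Kf=f-\partial\bar f$. We claim that every cocycle satisfies
$$\|\mathcal Kf\|_\infty\le C\|f\|_1,\qquad C=O_\gamma(1).\tag{7}$$

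Fix a block $E\subseteq S_v$. The second operation applies to no level set of $f$ in $E$. Integrating over the levels, and then using the cocycle identity and (C3), we get
$$\gamma'd^2\sum_{s,s'\in E}(f(s)-f(s'))_+\le\sum_{\text{cubes of }\mathcal Q,\ t\in E}|f(t)-f(t_v)|\le6d^4\|f\|_1 .$$
Thus $\sum_{s\in E}|f(s)-\bar f(E)|=O_\gamma(d)\|f\|_1$. Now average the cocycle identity over the cubes of $\mathcal Q$ with a given origin $t$. The neighbours $t_v$ have atoms $O_\gamma(1/d)$ by (C1), and the far corners have atoms $O_\gamma(d^{-2})$ by (C2). This gives (7).

By (7), $\mathcal K$ has Hilbert–Schmidt norm at most $C$ on the space of cocycles in $L^2(S_1)$. Apply the covering fact, and then (7) again. The cocycles bounded by $1/N$ fall into $O_\gamma(1)$ classes, within each of which $\|\mathcal K^2(f-f')\|_\infty\le1/2N$. Note also that $\mathcal K^2f=f-\partial s$, where $s=\bar f+\overline{\mathcal Kf}$ satisfies $\|s\|_\infty\le5\|f\|_\infty$.

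**Doubling.** We now imitate Riesz's proof that a locally compact normed space has finite dimension. Let $\Gamma$ be the set of $\mathbb T$-valued functions $\phi$ on blocks with $|\partial\phi|\le1/N$ on $S_1$. Let $f_\phi$ be the lift of $\partial\phi$ to $[-1/N,1/N]$. It is a cocycle, since its alternating sums are integers of size at most $8/N$.

Let $\Gamma_0\subseteq\Gamma$ contain one representative of each class that occurs. For every $\phi\in\Gamma$ there are $\phi_0\in\Gamma_0$ and a real function $s$ with $|s|\le10/N$ and $|f_\phi-f_{\phi_0}-\partial s|\le1/2N$. Then $\phi'=2(\phi-\phi_0-s)$ lies in $\Gamma$, and
$$f_\phi=f_{\phi_0}+\partial s+\tfrac12f_{\phi'}.\tag{8}$$

**Rounding.** For each $\phi_0\in\Gamma_0$ and each block $v$, choose $u_{\phi_0}(v)$ independently and uniformly among the reals in $[-2/N,2/N]$ that are congruent to $\phi_0(v)$ modulo $1/N$. There are at most five such reals.

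A given triple satisfies $\partial u_{\phi_0}=f_{\phi_0}$ with probability at least $5^{-3}$. Indeed, take two of its values of size at most $1/2N$; the required third value is then admissible. Also choose one block at random for each original vertex. For some outcome, the triples that use only chosen blocks and satisfy all $|\Gamma_0|$ equations form a table $S'$ of density $\Omega_\gamma(1)$.

Any $\phi$ as in the lemma defines an element of $\Gamma$. Iterating (8) shows that $f_\phi=\partial u$ on $S'$, with $|u|\le\sum_{i\ge0}2^{-i}\cdot12/N=24/N$. Take $\psi=\phi-u$ on the vertices of $S'$, and $\psi=\phi$ elsewhere. ∎

*Proof of Theorem 3.* Let $\epsilon_0$ be a small absolute constant. In this proof, "dense" means of density $\Omega_K(1)$, and the constants in $O(\epsilon_0)$ are absolute. Every table below lies in the tight piece of Lemma 2, so it has $\Omega_K(d^5)$ cubes whenever it is dense.

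**Passing to phases.** Lemmas 2–4 give a dense table with a $(1,B,\epsilon_0/4B)$-model $(a,b,c)$, where $B=O_K(1)$. By Cauchy–Schwarz, there is $z_0$ such that the triples whose $y$ shares a triple with $z_0$ form a dense table $S$.

Put $n_j=|c_j(z_0)|$. For each $y$ occurring in $S$ we have $\||b(y)|-n\|\le\epsilon_0/4B$, so $\|n\|^2\ge1/2B$. Restrict $J$ to the indices with $n_j^2\ge1/4B$, which have measure at least $1/4B$. The vectors $\beta_j(y)=b_j(y)/n_j$ then have Bessel constant at most $16B^3$.

Let $\phi_j:V\to\mathbb T$ record the phases of $a_j$, $b_j$ and $\bar c_j$. Both $\||\beta(y)|-1\|$ and $\|a(x)\beta(y)-c(z)/n\|$ are at most $\epsilon_0$. Hence every $t=(x,y,z)\in S$ satisfies
$$\mathbb E_j|\partial\phi_j(t)|\le\epsilon_0,\qquad\mathbb E_j|\beta_j(y)-e(\phi_j(y))|\le\epsilon_0 .$$

**First correction.** Lemma 5 gives a dense $S_1\subseteq S$ and maps $\phi_j'$ with $|\partial\phi_j'(t)|\le g_j(t):=112\int|\partial\phi_j|\,dM_t$. For each $t\in S_1$, the quantity
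$$\Delta_j(t)=g_j(t)+|\beta_j(y)-e(\phi_j'(y))|$$
has mean $O(\epsilon_0)$ over $j$.

The operator defined by the measures $M_t$ has Hilbert–Schmidt norm $O_K(1)$. So $J$ splits into $O_{K,\eta}(1)$ classes, within each of which $\|g_j-g_{j'}\|_{L^2(S_1)}\le\eta$. By Markov's inequality, some class $J'$ of measure $\Omega_{K,\eta}(1)$ has $\mathbb E_{j\in J'}\mathbb E_{t\in S_1}\Delta_j(t)=O(\epsilon_0)$. By Markov's inequality again, at least half of $S_1$ satisfies $\mathbb E_{j\in J'}\Delta_j(t)=O(\epsilon_0)$. Call this part $S_2$.

**Second correction.** Apply Lemma 5 to $S_2$ and the maps $\phi_j'$. Its constants do not depend on $\eta$, because $|S_2|\ge|S_1|/2$. Comparing $g_j$ with its mean over $J'$, we obtain a dense $S_3$ and maps $\phi_j''$ such that, for all $t\in S_3$,
$$\max_{j\in J'}|\partial\phi_j''(t)|\le O(\epsilon_0)+O_K(\eta),\qquad\mathbb E_{j\in J'}|\beta_j(y)-e(\phi_j''(y))|=O(\epsilon_0).$$
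Fix $\epsilon_0$ and then $\eta$ so that both quantities are at most $1/N$.

**The group.** Lemma 6 gives a dense $S_4\subseteq S_3$ and a map $\psi=(\psi_j):V\to\mathbb T^{J'}$ with $\partial\psi=0$ on $S_4$. Each $y$ occurring in $S_4$ satisfies
$$\mathbb E_{j\in J'}|\beta_j(y)-e(\psi_j(y))|\le(1+48\pi)/N<1/2 .$$
If $r$ such vertices have the same value of $\psi$, the sum of their vectors $\beta(y)$ has norm at least $r/2$ in $L^2(J')$. The Bessel bound forces $r=O_K(1)$. Keep only the vertex of largest degree in each fibre. This leaves a table of density $\alpha=\Omega_K(1)$ on whose $Y$-vertices $\psi$ is injective.

Two distinct $x,x'$ with $\psi(x)=\psi(x')$ now have no common neighbour $z$. So each fibre in $X$ carries at most $d$ triples. After we delete the $x$ of degree below $\alpha d/2$, each fibre has at most $2/\alpha$ vertices, and we keep one of largest degree. We then treat $Z$ in the same way.

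The final table is dense, satisfies $\partial\psi=0$, and $\psi$ is injective on its vertices in each of $X,Y,Z$. The group generated by $\psi(V)$ is finitely generated and Abelian, so it has a finite quotient that separates the points of $\psi(V)$. By the remark after Definition 2, the final table lies in an Abelian table. ∎
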